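# A Short Proof for Weighted Linear Matroid Intersection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Harvey's theorem (2007) that weighted linear matroid intersection can be solved in randomized time $\tilde O(nr^{\omega-1}W^{1+\epsilon})$. Here the two matroids are given by $r\times n$ matrices over the same field, the weights are integers between $0$ and $W$, and $\omega$ is the matrix multiplication exponent. We read an optimum dual solution from the degrees in the solution of one linear system. To prove it optimum, we differentiate that solution and take a determinant; no exchange argument or duality theorem is needed. Like Harvey, we use Storjohann's linear system solver and an unweighted intersection algorithm as subroutines. We obtain the stronger bound of $\tilde O(nr^{\omega-1}+Wr^{\omega})$ field operations.

## 1 Introduction

The weighted matroid intersection problem asks for a heaviest set that is a base of two given matroids. It includes the assignment problem and the optimum arborescence problem, and it has been known to be tractable since the work of Edmonds [2] and Lawler [14]. Many algorithms certify their answer by a *weight splitting*, the form of dual solution introduced by Frank [5].

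Consider linear matroids with $n$ elements and rank $r$, and integer weights between $0$ and $W$. Gabow and Xu [7] gave a deterministic algorithm with running time $\tilde O(nr^{1.77}\log W)$, and Hamada [9] recently lowered the exponent. When both matroids are represented over one field, Harvey [10] gave a randomized algorithm with running time $\tilde O(nr^{\omega-1}W^{1+\epsilon})$. This is the result that we reprove.

Two later approaches are related.

- *Reduction to unweighted instances.* Huang, Kakimura and Kamiyama [12] find a heaviest common *independent set* by solving $W$ unweighted instances, which takes time $\tilde O(Wnr^{\omega-1})$ for linear matroids. This does not directly give Harvey's bound for common *bases*. The usual way to force a base adds about $rW$ to every weight, and so loses a factor of $r$.
- *Degrees of determinants.* Furue and Hirai [6], building on Murota's combinatorial relaxation [15], interpret Frank's algorithm in terms of a polynomial matrix. Their algorithm improves the dual iteratively using augmenting paths, and it is slower.

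**1.1 Harvey's Approach.** The proof in [10] extends Sankowski's method for bipartite matching [16]. It has three parts.

(H1): An optimum weight splitting reduces the problem to one unweighted instance.

(H2): Such a splitting is determined by the optimum values of $n$ perturbed instances. This is proved by comparing those values with shortest paths in an exchange graph, using Brualdi's exchange lemma and the negative-cycle optimality criterion. Two inequalities are needed, and the proof of one is deferred in [10] to a full version.

(H3): The perturbed instances are encoded as contractions of an independent assignment problem. Their values are then computed with Storjohann's algorithms for polynomial determinants and linear systems [18].

**1.2 Our Results.** We prove the following.

**Theorem 1.** *Let two matroids be given by $r\times n$ matrices over the same field, where $r\le n$, and let the weights be integers in $\{0,\dots,W\}$, where $W\ge1$. There is a randomized algorithm that uses $\tilde O(nr^{\omega-1}+Wr^\omega)$ field operations and, with high probability, finds a maximum weight common base (of size $r$) if one exists. It never returns any other set.*

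Since $r\le n$, this implies Harvey's bound. The other usual form of the problem follows by padding.

**Corollary 2.** *For the same input, a maximum weight common independent set can be found with high probability within the same bound.*

We keep (H1), with a direct proof. Our contribution is to replace (H2) and (H3). We define the splitting directly by a linear system, and prove it optimum in a few lines (Theorem 9). The perturbed matroids, the exchange graph, the assignment problem and the determinant algorithm all disappear. Even the existence of an optimum splitting is a conclusion rather than an assumption. Beyond standard linear algebra and polynomial identity testing, we cite only two algorithms (Facts 5 and 6). Both are also black boxes in [10], and neither concerns weights or duality.

The splitting itself is Harvey's, and the idea of obtaining a dual from one polynomial system is Sankowski's. Bounding the degree of a determinant by row and column potentials is standard in combinatorial relaxation [15, 6]. Cygan, Gabow and Sankowski [1] use derivatives of determinants as a computational tool for weighted matching, whereas our derivatives occur only in the analysis. We have not seen the proof of Theorem 9, or the additive bound of Theorem 1, in earlier work.

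## 2 Preliminaries

The ground set is $S$, with $|S|=n$. For $c\in\mathbb Z^S$ and $I\subseteq S$, we write $c(I)=\sum_{e\in I}c(e)$. If the columns of a matrix $Q$ are indexed by $S$, then $Q_I$ is the submatrix with columns $I$.

Two $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations, and $\tilde O$ hides factors polylogarithmic in $n$ and $W$. We assume that we can sample uniformly from a set $\Lambda\subseteq\mathbb F$ with $|\Lambda|\ge 4r(n+1)$, where $\mathbb F$ is the given field. A small finite field is first replaced by an extension of degree $O(\log n)$. This preserves the matroids and costs a polylogarithmic factor.

**2.1 Matroids and Duality.** A *base* of an $r\times n$ matrix $Q$ is an $r$-set $I\subseteq S$ with $\det Q_I\ne0$. The input consists of matrices $A$ and $B$, with columns $a_e$ and $b_e$, and a weight vector $w$. If they have a common base, let $w^*$ be the maximum weight of one.

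A *weight splitting* is a pair of integer vectors with $w^1+w^2=w$. We call it *optimum* if

$$w^1(I)+w^2(J)\le w^*\qquad\text{for every base $I$ of $A$ and every base $J$ of $B$.}\tag{1}$$

**2.2 Degrees.** All degrees are taken in an indeterminate $q$, unless stated otherwise. For polynomials $g$ and $h\neq0$, put $\deg(g/h)=\deg g-\deg h$, with $\deg0=-\infty$. Degrees add under multiplication, and the degree of a sum is at most the largest degree of a summand.

**Fact 3.** *Let $y$ be a rational function in $q$ and other indeterminates, one of which is $t$. Then $\deg(\partial y/\partial t)\le\deg y$.*

*Proof.* For a polynomial in $q$ this is clear, since $\partial=\partial/\partial t$ acts on each coefficient separately. For $y=g/h$, apply this to the numerator of $\partial y=(h\,\partial g-g\,\partial h)/h^2$. □

This argument is valid in every characteristic.

**2.3 Subroutines.** We use the following published algorithms.

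**Fact 4** (Gaussian elimination; see [13]). *The reduced row echelon form of an $r\times m$ matrix can be computed in $\tilde O((m+r)r^{\omega-1})$ operations.*

Working with $r\times r$ blocks, the same bound holds for any matrix product whose three dimensions are $r$, $r$ and $m$.

**Fact 5** (Storjohann [18]; deterministic version in [8]). *Let $N\in\mathbb F[q]^{r\times r}$ be non-singular with entries of degree at most $W$, and let $u\in\mathbb F^r$. In $\tilde O(Wr^\omega)$ operations one can compute the least common denominator $d\in\mathbb F[q]$ of $N^{-1}u$ and the polynomial vector $z=d\,N^{-1}u$.*

**Fact 6** (Harvey [11]). *If two $r\times n$ matrices over the same field have a common base, then one can be found with probability at least $3/4$ in $\tilde O(nr^{\omega-1})$ operations.*

## 3 Algorithm Overview

The algorithm has three steps, listed below. As in [10], we treat them from last to first.

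**Input:** Matrices $A,B\in\mathbb F^{r\times n}$ and weights $w$. We check that both matrices have rank $r$, since otherwise there is no common base. We also discard every element with $b_e=0$, since it lies in no common base.

**Step A:** Choose $t\in\Lambda^S$ and $u\in\Lambda^r$ uniformly at random. Compute (Section 6)

$$N=\sum_{e\in S}t_e\,q^{w(e)}\,a_eb_e^{\mathsf T}\qquad\text{and}\qquad p(e)=\deg\big(b_e^{\mathsf T}N^{-1}u\big)\quad(e\in S).\tag{2}$$

**Step B:** Set $w^1=w+p$ and $w^2=-p$. (Section 5)

**Step C:** Find a set that is both a $w^1$-maximum base of $A$ and a $w^2$-maximum base of $B$. (Section 4)

## 4 Step C: From a Weight Splitting to a Common Base

The maximum weight bases of a matroid again form a matroid [3], and Harvey [10, Section 4] represents it using Gaussian elimination. Appendix A gives a direct proof of what we need.

**Lemma 7.** *Let $Q$ be an $r\times n$ matrix of rank $r$, and let $c\in\mathbb Z^S$. In $\tilde O(nr^{\omega-1})$ operations one can compute an $r\times n$ matrix $Q^c$ whose bases are exactly the $c$-maximum bases of $Q$.*

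Step C applies Fact 6 to $A^{w^1}$ and $B^{w^2}$, so it takes $\tilde O(nr^{\omega-1})$ operations. The next lemma justifies this.

**Lemma 8.** *For any weight splitting, every common base of $A^{w^1}$ and $B^{w^2}$ is a maximum weight common base of $A$ and $B$. If the splitting is optimum, then $A^{w^1}$ and $B^{w^2}$ have a common base.*

*Proof.* A common base of $A$ and $B$ that maximizes both $w^1$ and $w^2$ also maximizes their sum. For the second claim, let $K$ be a common base of weight $w^*$. Taking $J=K$ in (1) gives $w^1(I)\le w^1(K)$ for every base $I$ of $A$. Taking $I=K$ gives $w^2(J)\le w^2(K)$ for every base $J$ of $B$. □

## 5 Step B: A Weight Splitting from a Derivative

Assume that a common base exists. In this section, the entries of $t$ and $u$ in (2) are independent indeterminates.

Since $N=A\operatorname{diag}(t_eq^{w(e)})B^{\mathsf T}$, the Cauchy–Binet formula gives

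$$\det N=\sum_{|K|=r}\det A_K\,\det B_K\;q^{w(K)}\prod_{e\in K}t_e .$$

Distinct sets $K$ give distinct monomials. Hence $N$ is non-singular and $\deg\det N=w^*$.

Write $y_e=b_e^{\mathsf T}N^{-1}u$. This is a non-zero linear form in $u$, because $b_e\neq0$. Thus $p(e)=\deg y_e$ is an integer.

**Theorem 9.** *With $t$ and $u$ indeterminate, $(w+p,\,-p)$ is an optimum weight splitting.*

*Proof.* Let $e,f\in S$. We have $\partial N/\partial t_e=q^{w(e)}a_eb_e^{\mathsf T}$, so the rule $\partial(N^{-1})=-N^{-1}(\partial N)N^{-1}$ gives

$$\frac{\partial y_f}{\partial t_e}=-\,q^{w(e)}\,\big(b_f^{\mathsf T}N^{-1}a_e\big)\,y_e .$$

By Fact 3, the left side has degree at most $p(f)$. Therefore

$$\deg\big(b_f^{\mathsf T}N^{-1}a_e\big)\le p(f)-p(e)-w(e).\tag{3}$$

Now let $I$ be a base of $A$ and $J$ a base of $B$, and consider the $r\times r$ matrix $X=B_J^{\mathsf T}N^{-1}A_I$. Its determinant is $\det B_J\det A_I/\det N$, which has degree $-w^*$. On the other hand, each term in the expansion of $\det X$ uses every row $f\in J$ once and every column $e\in I$ once. So (3) yields

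$$-w^*=\deg\det X\le p(J)-p(I)-w(I).$$

This is (1) for $w^1=w+p$ and $w^2=-p$. □

*Remark.* The following connection with [10] is not needed later. The polynomial $y_f\det N$ is the coefficient of $s$ in $\det(N+s\,ub_f^{\mathsf T})$. By Cauchy–Binet, $w^*+p(f)$ is therefore the maximum weight of an $(r-1)$-set $I$ that is independent in $A$ and for which $I\cup\{f\}$ is a base of $B$. These are the values of Harvey's perturbed instances, with the two matroids interchanged. Thus Theorem 9 is the case of [10, Theorem 6] in which both matroids are represented over one field. This is the only case that the algorithm uses.

## 6 Step A: Computing the Degrees

It remains to compute the vector $p$ of Theorem 9. We still assume that a common base exists.

**6.1 Random Substitution.** Consider the $n+1$ non-zero polynomials in $q$ given by $\det N$ and

$$y_e\det N=b_e^{\mathsf T}\operatorname{adj}(N)\,u\qquad(e\in S).$$

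The leading coefficient of each is a polynomial of total degree at most $r$ in $(t,u)$. Substitute independent random elements of $\Lambda$ for these indeterminates. By the Schwartz–Zippel lemma [17], the probability that some leading coefficient vanishes is at most $r(n+1)/|\Lambda|\le1/4$. If none vanishes, then $N$ remains non-singular and every $p(e)$ is unchanged. Suppose that this is the case.

**6.2 Solving the System.** Let $n_k$ be the number of elements of weight $k$. The coefficient of $q^k$ in $N$ is the product of an $r\times n_k$ matrix and an $n_k\times r$ matrix. So forming $N$ costs

$$\sum_{k=0}^{W}\tilde O\big((n_k+r)r^{\omega-1}\big)=\tilde O(nr^{\omega-1}+Wr^\omega).$$

Next, Fact 5 gives $N^{-1}u=z/d$ in $\tilde O(Wr^\omega)$ operations, and

$$p(e)=\deg(b_e^{\mathsf T}z)-\deg d .$$

Since $d$ divides $\det N$, the entries of $z=d\operatorname{adj}(N)u/\det N$ have degree at most $rW$. Let $Z$ be the $r\times(rW+1)$ matrix of their coefficients, with columns in decreasing order of the power of $q$. The position of the first non-zero entry of $b_e^{\mathsf T}Z$ determines $\deg(b_e^{\mathsf T}z)$.

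A column of $Z$ that is a linear combination of earlier columns cannot produce this first non-zero entry. So only the pivot columns of $Z$ matter, and there are at most $r$ of them. Fact 4 finds them in $\tilde O(Wr^\omega)$ operations. Multiplying $B^{\mathsf T}$ by these columns gives every $p(e)$ in $\tilde O(nr^{\omega-1})$ further operations.

**6.3 Proof of Theorem 1.** A *trial* runs Steps A–C and checks that the resulting set is a common base of $A^{w^1}$ and $B^{w^2}$. We abandon the trial if this check fails, if some $p(e)$ is undefined or infinite, or if a subroutine fails or exceeds its time bound. By Sections 4 and 6.2, a trial costs $\tilde O(nr^{\omega-1}+Wr^\omega)$ operations.

By the first part of Lemma 8, any set that passes the check is a maximum weight common base, whatever the random choices were.

Suppose that a common base exists. With probability at least $3/4$, Step A computes the vector $p$ of Theorem 9, so the splitting is optimum. The second part of Lemma 8 and Fact 6 then show that Step C succeeds with probability at least $3/4$. Hence a trial succeeds with probability greater than $1/2$, and $O(\log n)$ independent trials suffice. If all of them fail, we report that there is no common base. □

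## A Proof of Lemma 7

*Proof.* Order the columns of $Q$ by non-increasing $c$, and compute the reduced row echelon form $R$ by Fact 4. It has the same bases as $Q$. Let $e_i$ be the pivot column of row $i$, and put $\mu=\sum_i c(e_i)$. Entries to the left of a pivot vanish, so $R_{i,e}\ne0$ implies $c(e)\le c(e_i)$. Obtain $Q^c$ from $R$ by setting to zero every entry $R_{i,e}$ with $c(e)<c(e_i)$.

Let $J$ be an $r$-set. A non-zero term in the expansion of $\det R_J$ uses each row and each column once. Its existence therefore implies $c(J)\le\mu$, with equality exactly when none of its entries was set to zero. So every base has weight at most $\mu$, and the pivot columns attain this weight. Moreover, $\det Q^c_J=\det R_J$ if $c(J)=\mu$, and $\det Q^c_J=0$ otherwise. □

## B Proof of Corollary 2

*Proof.* We use the standard padding by dummy elements (see, e.g., [4, Section 2.2]). Add $r$ elements of weight zero, whose columns in both matrices have independent random entries from $\Lambda$. Removing the new elements from a common base leaves a common independent set of the same weight.

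Conversely, fix a maximum weight common independent set $I$, and a set $D$ of $r-|I|$ new elements. The product $\det A_{I\cup D}\det B_{I\cup D}$ is a polynomial of degree at most $2r$ in the random entries. It is non-zero, because the columns of $I$ extend to a basis of $\mathbb F^r$ in each matrix. So $I\cup D$ is a common base with probability at least $1-2r/|\Lambda|\ge3/4$.

Applying Theorem 1 to the padded instance, which has at most $2n$ elements, thus gives an optimum set with probability at least $1/2$. Repeat $O(\log n)$ times and keep the heaviest set found. □
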